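\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bw{\mathbf w}\def\bx{\mathbf x}
\def\by{\mathbf y}\def\bz{\mathbf z}\def\be{\mathbf e}\def\br{\mathbf r}
\def\bV{\mathbf V}\def\la{\langle}\def\ra{\rangle}
\def\curl{\operatorname{curl}}\def\dv{\operatorname{div}}
\def\sgn{\operatorname{sign}}\def\spec{\operatorname{spec}}

\title{Mode selection and loss of multiplicity in multigrid Rayleigh quotient iteration for the Maxwell eigenvalue problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper asks which eigenfunction the multigrid Rayleigh quotient iteration computes at a multiple Maxwell eigenvalue. We assume that the coarse mesh is fine enough, that no linear system is singular, and that the matrix of eigenvalue errors on level $i$, rescaled by $\kappa^i$ with $\kappa>1$, has a limit $B$. The last assumption is verified, with $\kappa=4$, for lowest order edge elements under uniform refinement of a homogeneous convex polyhedron. We prove that the iterates either approach an eigenspace of $B$ or oscillate in the sum of two eigenspaces. An eigenvalue $b$ of $B$ attracts the iteration if no other one lies between $b$ and $(2\kappa-1)b$, and almost every orbit of the limiting recursion ends at such an eigenvalue. For every even $q$ we construct an eigenvalue of the square of multiplicity $q$, and arbitrarily fine coarse meshes, such that under uniform bisection all $q$ coarse eigenfunctions lead to the same limit up to sign. Other examples exhibit a loss of convergence order and a run without a limit. A suitable fixed shift avoids all three effects.
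\end{abstract}

\section{Introduction}
Symmetric resonant cavities usually have multiple Maxwell eigenvalues, and a computation should then deliver a basis of the eigenspace. Edge elements reproduce the multiplicity correctly (see \cite{boffi,hiptmair,monk}). However, they generally split an eigenvalue of multiplicity $q$ into a cluster whose width is comparable to the discretization error.

The two grid method of \cite{xu} was combined with shifted inverse iteration in \cite{hu,yangbi}, extended to many levels in \cite{yang}, and applied to the Maxwell problem in \cite{zhou}. Han \cite{han} analyzed two multigrid schemes for the Maxwell problem, one with Rayleigh quotient shifts and one with a fixed shift. Both start from a coarse eigenfunction and solve one linear equation on each finer mesh. The estimates in \cite{yang,han} allow multiple eigenvalues, but they only bound the distance from each iterate to the eigenspace. They do not tell whether the iterates converge, what the limit is, or whether $q$ orthonormal coarse eigenfunctions lead to $q$ independent limits.

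Other work avoids these questions by the design of the algorithm. The multigrid method of \cite{chen} orthogonalizes on every level. The parallel orbital-updating method \cite{dai1,dai2} uses a common shift for each cluster; on a fixed mesh, the iteration with a common fixed shift preserves dimension \cite[Proposition 4.2]{dai1}. The recent multilevel Maxwell solver \cite{liang} is analyzed for a simple eigenvalue. We know of no result that identifies the limit of the multigrid Rayleigh quotient iteration.

This paper is devoted to that problem. The shift and the discrete eigenvalues of the cluster differ from the exact eigenvalue by amounts of the same order. Hence the action of a step inside the eigenspace does not weaken as the mesh is refined. Suppose that the eigenvalue errors decrease asymptotically by a factor $\kappa>1$ per level, in the sense of Conditions 3.1 and 3.2. For a fine enough coarse mesh we show that this action tends to the map
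$$\bx\mapsto (B-\kappa\la B\bx,\bx\ra)^{-1}\bx,$$
followed by normalization, where $B$ is a Hermitian matrix of order $q$. For $\kappa=1$ this would be the classical Rayleigh quotient iteration, for which every eigenspace is attracting. For $\kappa>1$ this fails. If $\kappa=4$ and $B$ is definite with condition number below $7$, only the \emph{worst} approximated eigenfunctions are attracting.

Theorem \ref{uniform} verifies the conditions for uniformly refined lowest order elements, when the coefficients are piecewise constant and the eigenfunctions and their curls are piecewise $H^1$. Theorems \ref{limit} and \ref{select} describe the possible limits and their stability. Their proofs adapt the monotone residual argument of Parlett and Kahan \cite{pk}, and the statement on almost every orbit is the counterpart of a theorem of Batterson and Smillie \cite{bs}; both works concern $\kappa=1$ and a fixed matrix. Theorem \ref{fixed} treats the fixed shift. In the last section we prove, for specific mesh families on the square and the cube, that loss of multiplicity, loss of order and nonconvergence do occur. Unlike the familiar loss of orthogonality in inverse iteration \cite{ipsen}, they occur in exact arithmetic.

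We write $a\lesssim b$ or $a=O(b)$ for a bound whose constant is independent of the coarse mesh size and of the level, unless stated otherwise. The notation $a\asymp b$ means $a\lesssim b\lesssim a$.

\section{Preliminaries}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polyhedron. We study
\begin{equation}\label{maxwell}
\curl(\mu^{-1}\curl\bu)=\lambda\epsilon\bu,\quad \dv(\epsilon\bu)=0\ \text{ in }\Omega,\qquad \bu_t=0\ \text{ on }\partial\Omega,
\end{equation}
where $\epsilon,\mu$ are piecewise smooth, Hermitian and uniformly positive definite, and $\mu$ is scalar if $d=2$.

\subsection{Weak forms}
Set $\la\bu,\bv\ra=(\epsilon\bu,\bv)$, with norm $\|\cdot\|$. Orthogonality refers to this inner product. On $\mathbf H_0(\curl,\Omega)$ define
$$a(\bu,\bv)=(\mu^{-1}\curl\bu,\curl\bv),\quad a_\sigma(\bu,\bv)=a(\bu,\bv)-\sigma\la\bu,\bv\ra,\quad \|\bv\|_A^2=a(\bv,\bv)+\|\bv\|^2 .$$
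Fix an eigenvalue $\lambda>0$ of (\ref{maxwell}). Let $M$ be its eigenspace, $q=\dim M$, and $E$ the orthogonal projection onto $M$. Since $a_\lambda(\bu,\cdot)=0$ for $\bu\in M$, the projection $E$ is also $A$-orthogonal, and
\begin{equation}\label{ray}
a_\lambda(\bv,\bv)=a_\lambda(\bv-\bu,\bv-\bu),\qquad \forall\bu\in M .
\end{equation}
We shall also use the elementary inequality
\begin{equation}\label{normal}
\Big\|\frac{\bu}{\|\bu\|}-\frac{\bv}{\|\bv\|}\Big\|\le 2\frac{\|\bu-\bv\|}{\|\bu\|}.
\end{equation}

\subsection{Edge element discretizations and error expansions}
Let $\bV_h\subset\mathbf H_0(\curl,\Omega)$ be the edge element space of the first family, of fixed order, on a shape-regular mesh $\pi_h$ of simplices or bricks. Define $L_h$ on $\bV_h$ by $\la L_h\bu,\bv\ra=a(\bu,\bv)$, and put
$$\delta_h=\sup_{\bu\in M,\ \|\bu\|=1}\ \inf_{\bv\in\bV_h}\|\bu-\bv\|_A .$$
Then $\delta_h\to0$ as $h\to0$. The next lemma is the spectral correctness of edge elements (see \cite{boffi,hiptmair} and \cite[Lemma 2.2 and Theorem 2.3]{han}).

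\begin{lemma}\label{correct}
There is $g>0$ such that, for small $h$, the operator $L_h$ has exactly $q$ eigenvalues in $[\lambda-2g,\lambda+2g]$, counted with multiplicity. On the span $M_h$ of their eigenfunctions, $\|\bv-E\bv\|_A\lesssim\delta_h\|\bv\|$.
\end{lemma}

From now on $h$ is small. Let $E_h$ be the orthogonal projection onto $M_h$, and let $J_h:M_h\to M$ be the unitary factor in the polar decomposition of $E|_{M_h}$. The \emph{error matrix}
$$B_h=J_h(L_h-\lambda)J_h^{-1}:M\to M$$
is Hermitian, and its eigenvalues are the errors of the $q$ discrete eigenvalues.

\begin{lemma}\label{basic}
We have $\|B_h\|\lesssim\delta_h^2$. If $\|\bv\|\le2$, $\|\bv-E\bv\|\le\delta$ and $\delta_h\le\delta$, then
\begin{equation}\label{second}
\|\bv-E_h\bv\|\lesssim\delta,\qquad \|J_hE_h\bv-E\bv\|\lesssim\delta^2 .
\end{equation}
For $\bv\in\bV_h$ and $|s|\le g$,
\begin{equation}\label{infsup}
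\|\bv-E_h\bv\|_A\lesssim\sup\{|a_{\lambda+s}(\bv,\bz)|:\ \bz\in\bV_h,\ E_h\bz=0,\ \|\bz\|_A=1\}.
\end{equation}
\end{lemma}
\begin{proof}
The first bound follows from (\ref{ray}) and Lemma \ref{correct}. As $\dim M_h=\dim M$, that lemma also gives $\|E-E_h\|\lesssim\delta_h$. By Pythagoras' theorem the singular values of $E|_{M_h}$ are $1+O(\delta_h^2)$, so $\|(J_h-E)E_h\|\lesssim\delta_h^2$. These bounds and the identity
$$J_hE_h\bv-E\bv=(J_h-E)E_h\bv-(E-E_h)(\bv-E_h\bv)$$
give (\ref{second}). For (\ref{infsup}), expand in eigenfunctions of $L_h$ and note that $(1+t)/|t-\lambda-s|$ is bounded for $t\ge0$, $|t-\lambda|\ge2g$. This includes the discrete kernel $t=0$.
\end{proof}

\begin{lemma}\label{quasi}
Let $\bu\in M$, $\|\bu\|=1$ and $\delta_h\le\delta\le1$. Suppose that $\bw\in\bV_h$ satisfies $\|\bu-\bw\|_A\le\delta$ and $|a_\lambda(\bu-\bw,\bv)|\le r\|\bv\|_A$ for all $\bv\in\bV_h$. Then
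$$\la B_h\bu,\bu\ra=a_\lambda(\bu-\bw,\bu-\bw)+O(r^2+\delta^3).$$
\end{lemma}
\begin{proof}
Put $\bz=\bw-E_h\bw$ and $\by=J_hE_h\bw$. Lemma \ref{basic} gives $\|\bz\|_A\lesssim r$ and $\|\by-\bu\|\lesssim\delta$. Now use (\ref{ray}) and $a_\lambda(\bw,\bw)=\la B_h\by,\by\ra+a_\lambda(\bz,\bz)$.
\end{proof}

By uniform refinement we mean Freudenthal's algorithm \cite{bey}, which for $d=2$ joins the edge midpoints. After $i$ steps each coarse simplex carries an affine image of the Kuhn triangulation with step $2^{-i}$. Eigenvalue expansions on structured meshes can be found in \cite{linxie,yao}. We need one for the whole error matrix and for an arbitrary coarse mesh. The proof combines the point symmetry used in superconvergence theory (cf. \cite{brandts}) with a cell corrector of the kind used in periodic homogenization.

\begin{theorem}\label{uniform}
Consider lowest order elements on the uniform refinements $\pi_{h_i}$, $h_i=2^{-i}H$, of a simplicial mesh $\pi_H$. Suppose that on each $K\in\pi_H$ the coefficients are constant and $\bu,\curl\bu\in H^1(K)$ for all $\bu\in M$. Then $\delta_{h_i}\lesssim h_i$, and $B=\lim_{i\to\infty}h_i^{-2}B_{h_i}$ exists. If the eigenfunctions belong to $C^3(\overline K)$ for every $K$, then $\|h_i^{-2}B_{h_i}-B\|\le C(\pi_H)h_i$.
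\end{theorem}
\begin{proof}
Write $h=h_i$. The edge interpolant satisfies \cite[Theorem 5.41]{monk}
\begin{equation}\label{interp}
\|\bu-I_h\bu\|_{A,K}\lesssim h(\|\bu\|_{1,K}+\|\curl\bu\|_{1,K}),
\end{equation}
which bounds $\delta_h$. In the rest of the proof constants may depend on $\pi_H$. First let $\bu\in C^3(\overline K)$. With the origin at a vertex of $K$, the mesh in $K$ is part of $h\mathcal T$, where $\mathcal T$ is a periodic triangulation that is symmetric about each vertex and each edge midpoint. The elements touching $\partial K$ form a layer of volume $O(h)$.

\emph{The mass term.} The interpolation error of an affine field is odd about the midpoint of each edge $e$, while the basis function $\varphi_e$ is even. Hence $\la\bu-I_h\bu,\varphi_e\ra_K$ is $O(h^2)\|\varphi_e\|_{L^1(K)}$ if $e\not\subset\partial K$. For the other edges it is $O(h)\|\varphi_e\|_{L^1(K)}$. The $L^2$-stability of the basis gives
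\begin{equation}\label{mass}
|\la\bu-I_h\bu,\bv\ra_K|\le Ch^{3/2}\|\bv\|_{0,K},\qquad\forall\bv\in\bV_h .
\end{equation}

\emph{The curl term.} If $d=2$, then $\curl I_h\bu$ is the elementwise mean of $\curl\bu$. Thus $a(\bu-I_h\bu,\bv)=0$ on $\bV_h$, and we take $\bw=I_h\bu$.

If $d=3$, then $\curl I_h\bu$ is the Raviart--Thomas (RT) interpolant of $\curl\bu$. By Taylor expansion,
$$\curl(\bu-I_h\bu)=h\sum_\nu c_\nu(x)\be_\nu(x/h)+O(h^2).$$
Here the $c_\nu$ are the first derivatives of the components of $\curl\bu$, and the $\be_\nu$ are RT interpolation errors of linear fields on $\mathcal T$. Each $\be_\nu$ is periodic and odd, so it has mean zero. Choose a periodic edge field $\xi_\nu$ such that $\psi_\nu=\be_\nu-\curl\xi_\nu$ is $\mu^{-1}$-orthogonal, on a period cell, to the curls of all periodic edge fields. Having mean zero, $\psi_\nu$ is also orthogonal to constants. These two classes span the periodic divergence-free RT fields. Hence there is a periodic piecewise constant $\theta_\nu$ with
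\begin{equation}\label{cell}
(\mu^{-1}\psi_\nu,\br)=(\theta_\nu,\dv\br)
\end{equation}
for all periodic RT fields $\br$. Summing translates, we obtain (\ref{cell}) on $\mathbb R^3$ for compactly supported RT fields.

Let $I_h^0$ and $R_h^0$ be the edge and RT interpolants on $K$ with the degrees of freedom on $\partial K$ set to zero. Put
$$\bw=I_h\bu+h^2\sum_\nu I_h^0\big(c_\nu\xi_\nu(\cdot/h)\big).$$
Then $\bw-I_h\bu=O(h^2)$, and $\curl(\bu-\bw)-h\sum_\nu c_\nu\psi_\nu(\cdot/h)$ is $O(h^2)$ outside the layer and $O(h)$ in it. For $\bv\in\bV_h$ let $\br=R_h^0(\overline c_\nu\curl\bv)$. On each element outside the layer, $|\br-\overline c_\nu\curl\bv|+h|\dv\br|\le Ch|\curl\bv|$. In the layer the bound is $C|\curl\bv|$. Therefore (\ref{cell}) gives
$$|(\mu^{-1}c_\nu\psi_\nu(\cdot/h),\curl\bv)_K|\le h|(\theta_\nu(\cdot/h),\dv\br)_K|+Ch^{1/2}\|\curl\bv\|_{0,K}\le Ch^{1/2}\|\curl\bv\|_{0,K}.$$

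\emph{The limit.} By these estimates and (\ref{mass}), Lemma \ref{quasi} applies in both dimensions with $\delta=O(h)$ and $r=O(h^{3/2})$. The field $\bu-\bw$ has a Taylor expansion of the same form as its curl. Up to $O(h)$, the number $h^{-2}a_\lambda(\bu-\bw,\bu-\bw)$ is thus a finite sum of integrals $\int_Kf(x)G(x/h)\,dx$, with $f\in C^1(\overline K)$ and $G$ bounded and periodic. Each integral converges with error $O(h)$. Polarization completes the smooth case.

In the general case fix $\vartheta\in(0,1)$. By dilation and mollification choose, on each $K$, a smooth $\widetilde\bu$ within $\vartheta$ of $\bu$ in the norm on the right of (\ref{interp}). Let $\bw$ be $I_h\bu$ plus the corrector built from $\widetilde\bu$. Then $\bw\in\bV_h$, since the corrector has no tangential trace on $\partial K$. The estimates for the mass and curl terms are local and apply to $\widetilde\bu$. The remaining part of $\bu-\bw$ has $A$-norm at most $C\vartheta h$, and $\limsup h^{-1}\|\bu-\bw\|_A\le C$, with $C$ independent of $\vartheta$. By Lemma \ref{quasi}, all accumulation points of $h^{-2}\la B_h\bu,\bu\ra$ lie within $C\vartheta$ of one number. Let $\vartheta\to0$.
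\end{proof}

{\bf Remark 2.1.} The $H^1$ hypothesis holds on every convex polyhedron when $\epsilon=\mu=I$ (see \cite{abdg}).

\section{Multigrid schemes at a multiple eigenvalue}
\subsection{Multigrid schemes}
Let $\bV_{h_0}\subset\bV_{h_1}\subset\cdots$ with $h_0=H$. We recall the schemes of \cite{yang,han}. We normalize in $\|\cdot\|$, which changes the iterates only by positive factors.

\medskip\noindent
{\bf Scheme 3.1.} Rayleigh quotient iteration.\\
{\bf Step 1.} Take an eigenpair $(\lambda^{h_0},\bu^{h_0})$ of $L_H$ with $\bu^{h_0}\in M_H$ and $\|\bu^{h_0}\|=1$. Set $i=0$.\\
{\bf Step 2.} With $\sigma=\lambda^{h_i}$, find $\bu'\in\bV_{h_{i+1}}$ such that
$$a_\sigma(\bu',\bv)=\la\bu^{h_i},\bv\ra,\qquad\forall\bv\in\bV_{h_{i+1}} .$$
{\bf Step 3.} Set $\bu^{h_{i+1}}=\bu'/\|\bu'\|$ and $\lambda^{h_{i+1}}=a(\bu^{h_{i+1}},\bu^{h_{i+1}})$. Increase $i$ by one and go to Step 2.

\medskip\noindent
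{\bf Scheme 3.2.} Inverse iteration with fixed shift.\\
Proceed as in Scheme 3.1, but use one shift $\sigma=\widehat\lambda$ for all $i\ge i_0$. In \cite{han}, $\widehat\lambda=\lambda^{h_{i_0}}$.

\medskip
A run \emph{breaks down} if the equation in Step 2 is singular.

\subsection{Convergence analysis}
We use two conditions on the meshes.

\medskip
{\bf Condition 3.1.} There are $\kappa>1$ and $\eta_0>0$ such that $\delta_{h_i}^2\lesssim\eta_i:=\kappa^{-i}\eta_0$.

{\bf Condition 3.2.} The limit $B=\lim_{i\to\infty}\eta_i^{-1}B_{h_i}$ exists.

\medskip
In the setting of Theorem \ref{uniform} both hold with $\kappa=4$ and $\eta_i=h_i^2$. \emph{Throughout this section Condition 3.1 is assumed, and $H$ and $\eta_0$ are sufficiently small.} Constants may depend on $\kappa$. We abbreviate $B_{h_i},E_{h_i},J_{h_i}$ to $B_i,E_i,J_i$, denote by $\lambda+s_i$ the shift leading from level $i$ to level $i+1$, and set
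$$\bx_i=E\bu^{h_i}/\|E\bu^{h_i}\| .$$
Estimate (\ref{apriori}) below is of the type proved in \cite{han}. The other two estimates describe the motion inside $M$.

\begin{lemma}\label{step}
There is $s_*>0$ with the following property. For Scheme 3.1, and for Scheme 3.2 with $|\widehat\lambda-\lambda|\le s_*$, as long as the iterates exist,
\begin{eqnarray}
&&\|\bu^{h_i}-\bx_i\|_A^2+|\lambda^{h_i}-\lambda|\lesssim\eta_i,\label{apriori}\\
&&\|(B_{i+1}-s_i)\bx_{i+1}-t_i\bx_i\|\lesssim\eta_i(\eta_i+|s_i|),\label{reduced}
\end{eqnarray}
where $0<t_i\lesssim\eta_i+|s_i|$. For Scheme 3.1, moreover,
\begin{equation}\label{shift}
s_i=\lambda^{h_i}-\lambda=\la B_i\bx_i,\bx_i\ra+O(\eta_i^2).
\end{equation}
\end{lemma}
\begin{proof}
Let $\bz_i=\bu^{h_i}-E_i\bu^{h_i}$, so that $\bz_0=0$. Assume inductively that $\|\bz_i\|_A\le\eta_i^{1/2}$. Lemma \ref{correct} gives $\|\bu^{h_i}-E\bu^{h_i}\|_A\lesssim\eta_i^{1/2}$, and hence $\|E\bu^{h_i}\|=1+O(\eta_i)$. With (\ref{ray}) this yields (\ref{apriori}). By (\ref{second}),
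\begin{equation}\label{transfer}
\|\bu^{h_i}-E_j\bu^{h_i}\|\lesssim\eta_i^{1/2},\qquad J_jE_j\bu^{h_i}=\bx_i+O(\eta_i),\qquad j=i,i+1 .
\end{equation}
Steps 2 and 3 read $(L_{h_{i+1}}-\lambda-s_i)\bu^{h_{i+1}}=t_i\bu^{h_i}$ with $t_i=1/\|\bu'\|$. Thus
\begin{equation}\label{proj}
(B_{i+1}-s_i)J_{i+1}E_{i+1}\bu^{h_{i+1}}=t_iJ_{i+1}E_{i+1}\bu^{h_i},
\end{equation}
which gives $t_i\lesssim\eta_i+|s_i|$. Next, (\ref{infsup}) and (\ref{transfer}) give
$$\|\bz_{i+1}\|_A\lesssim t_i\|\bu^{h_i}-E_{i+1}\bu^{h_i}\|\lesssim(\eta_i+|s_i|)\eta_i^{1/2}.$$
This closes the induction when $\eta_0$ and $s_*$ are small. Inserting (\ref{transfer}) in (\ref{proj}) proves (\ref{reduced}). For Scheme 3.1 we have $\|\bz_i\|_A\lesssim\eta_i^{3/2}$, so (\ref{shift}) follows from
$$\lambda^{h_i}-\lambda=\la B_iJ_iE_i\bu^{h_i},J_iE_i\bu^{h_i}\ra+a_\lambda(\bz_i,\bz_i).$$
\end{proof}

Under Condition 3.2 define, for unit vectors $\bx\in M$,
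$$\rho(\bx)=\la B\bx,\bx\ra,\qquad \Phi(\bx)=\frac{(B-\kappa\rho(\bx))^{-1}\bx}{\|(B-\kappa\rho(\bx))^{-1}\bx\|}\quad\text{if }\kappa\rho(\bx)\notin\spec B .$$
Put $\sigma_i=\kappa\rho(\bx_i)$ and $\gamma_i=\eta_i+\sum_{j=i}^{i+1}\|\eta_j^{-1}B_j-B\|$. Then $\gamma_i\to0$.

\begin{lemma}\label{orbit}
Under Condition 3.2 the iterates of Scheme 3.1 satisfy
\begin{equation}\label{rec}
(B-\sigma_i)\bx_{i+1}=\tau_i\bx_i+O(\gamma_i),\qquad 0<\tau_i\lesssim1 .
\end{equation}
If $\operatorname{dist}(\sigma_i,\spec B)\ge\nu>0$ and $\gamma_i/\nu$ is small enough, then the step from level $i$ does not break down and $\|\bx_{i+1}-\Phi(\bx_i)\|\lesssim\gamma_i/\nu$.
\end{lemma}
\begin{proof}
By (\ref{shift}), $s_i/\eta_{i+1}=\sigma_i+O(\gamma_i)$. Dividing (\ref{reduced}) by $\eta_{i+1}$ gives (\ref{rec}). A breakdown means $s_i\in\spec B_{i+1}$, which is impossible for small $\gamma_i/\nu$. For the last bound apply $(B-\sigma_i)^{-1}$ to (\ref{rec}) and use (\ref{normal}).
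\end{proof}

We call the distinct eigenvalues of $B$ the \emph{error constants}. For an error constant $b$, let $M_b\subset M$ be its eigenspace and $P_b$ the orthogonal projection onto $M_b$. The \emph{weights} of a unit vector are $W_b(\bx)=\|P_b\bx\|^2$, and $W=(W_b)_b$.

\begin{theorem}\label{limit}
Suppose that Condition 3.2 holds and that a run of Scheme 3.1 never breaks down. Then $\rho_*=\lim\eta_i^{-1}(\lambda^{h_i}-\lambda)$ exists, and exactly one of the following holds.

{\rm(i)} $\rho_*$ is an error constant $b$, and $W_b(\bx_i)\to1$.

{\rm(ii)} There are error constants $b,b'$ with $b<\rho_*=(b+b')/(2\kappa)<b'$, and
$$W_b(\bx_i)\to\frac{b'-\rho_*}{b'-b},\qquad W_{b'}(\bx_i)\to\frac{\rho_*-b}{b'-b},\qquad \bx_{i+1}-(P_{b'}-P_b)\bx_i\to0 .$$

Assume in addition that $\sum\gamma_i<\infty$. In case {\rm(i)} with $b\ne0$, the sequence $(-\sgn b)^i\bu^{h_i}$ converges to an element of $M_b$. In case {\rm(ii)} there are nonzero $\by\in M_b$ and $\by'\in M_{b'}$ with $\bu^{h_i}-\by'-(-1)^i\by\to0$. Both limits hold in $\|\cdot\|_A$.
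\end{theorem}
\begin{proof}
Let $F(\bx)=\|B\bx\|^2-\kappa\rho(\bx)^2$, which depends only on $W(\bx)$. For every unit $\bx$,
$$\|(B-\sigma_i)\bx\|^2=F(\bx)+\kappa(\rho(\bx)-\rho(\bx_i))^2+(1-\kappa^{-1})\sigma_i^2 .$$
By (\ref{rec}), both $\|(B-\sigma_i)\bx_{i+1}\|$ and $\la(B-\sigma_i)\bx_i,\bx_{i+1}\ra$ equal $\tau_i+O(\gamma_i)$. Taking $\bx=\bx_i$ and $\bx=\bx_{i+1}$ and subtracting, we get
\begin{equation}\label{lyap}
F(\bx_i)-F(\bx_{i+1})\ge D_i-C\gamma_i,\qquad D_i:=\|(B-\sigma_i)\bx_i-\tau_i\bx_{i+1}\|^2 .
\end{equation}

Let $(\bx,\bx',\tau)$ be a limit of $(\bx_i,\bx_{i+1},\tau_i)$ along a subsequence on which $D_i\to0$. With $\sigma=\kappa\rho(\bx)$ we have $(B-\sigma)\bx'=\tau\bx$ and $(B-\sigma)\bx=\tau\bx'$. Hence $(B-\sigma)^2\bx=\tau^2\bx$. So either $\bx$ lies in one $M_b$, or it has exactly two nonzero components, with $b+b'=2\sigma$. In the second case $\rho(\bx)=(b+b')/(2\kappa)$, and this determines the weights as in (ii). Thus $W(\bx)$ belongs to a finite set $\mathcal W$. If $\tau>0$, then
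\begin{equation}\label{flip}
P_c\bx'=\sgn(c-\sigma)P_c\bx\quad\text{for every error constant }c .
\end{equation}
If $\tau=0$, then $\bx,\bx'\in\ker(B-\sigma)$. In both cases $W(\bx')=W(\bx)$.

Suppose that $F(\bx_i)$ does not converge. Choose a number $f$ strictly between its lower and upper limits that is not a value of $F$ on $\mathcal W$. Then $F(\bx_i)\le f<F(\bx_{i+1})$ for infinitely many $i$. Along these indices (\ref{lyap}) gives $D_i\to0$ and $F(\bx_i)\to f$, a contradiction. Hence $F(\bx_i)$ converges, and $D_i\to0$ along the whole sequence. It follows that $W(\bx_i)$ approaches the finite set $\mathcal W$ and that its increments tend to zero, so it converges. With (\ref{shift}) and (\ref{flip}) this proves the alternative.

Finally, let $c\ne\kappa\rho_*$ be an error constant with positive limiting weight. Applying $P_c$ to (\ref{rec}) and using (\ref{normal}), we find for large $i$ that
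$$\Big\|\sgn(c-\kappa\rho_*)\frac{P_c\bx_{i+1}}{\|P_c\bx_{i+1}\|}-\frac{P_c\bx_i}{\|P_c\bx_i\|}\Big\|\le C\gamma_i .$$
Summation and (\ref{apriori}) give the last assertions.
\end{proof}

We next determine which limits are stable. Assume that there are at least two error constants. We call $b$ \emph{attracting} if no other error constant lies in the closed interval with endpoints $b$ and $(2\kappa-1)b$. Equivalently,
$$m_b:=\frac{(\kappa-1)|b|}{\min_{c\ne b}|c-\kappa b|}<1 .$$
The \emph{basin} of $b$ consists of the unit vectors $\bx$ for which all iterates $\Phi^n(\bx)$ are defined and $W_b(\Phi^n(\bx))\to1$. Parts (a) and (b) below concern the map $\Phi$. Parts (c) and (d) concern the scheme itself.

\begin{theorem}\label{select}
Suppose that Condition 3.2 holds with at least two error constants.

{\rm(a)} Almost every unit vector of $M$ lies in the basin of an attracting error constant.

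{\rm(b)} Let $B$ be definite with $\max|b|<(2\kappa-1)\min|b|$, and let $b_*$ be the error constant of largest modulus. Then only $b_*$ is attracting. Its basin contains every $\bx$ with $P_{b_*}\bx\ne0$ whose orbit is defined. If $\max|b|<\kappa\min|b|$, all orbits are defined.

{\rm(c)} Let $\bx$ lie in the basin of an attracting $b$. There is $\gamma_*>0$, depending only on $\bx$, $B$, $\kappa$ and the constants in Lemma \ref{orbit}, with the following property. If a run of Scheme 3.1 reaches a level $j$ with $\|\bx_j-\bx\|+\sup_{i\ge j}\gamma_i\le\gamma_*$, then $W_b(\bx_i)\to1$ unless the run breaks down. If $b\neq0$, it does not break down.

{\rm(d)} If a run has $W_b(\bx_i)\to1$ and an error constant $c$ lies strictly between $b$ and $(2\kappa-1)b$, then $\|P_c\bx_i\|\le C\sup_{j\ge i}\gamma_j$ for all large $i$, with $C$ independent of $i$.
\end{theorem}
\begin{proof}
An orbit $\by_i=\Phi^i(\bx)$ satisfies (\ref{rec}) without remainder, so the alternative of Theorem \ref{limit} applies to it. In the proofs of (a) and (b) write $\sigma_i=\kappa\rho(\by_i)\to\sigma_*$. If $b$ has positive limiting weight, then
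\begin{equation}\label{ratio}
\frac{\|P_c\by_{i+1}\|}{\|P_b\by_{i+1}\|}=\frac{|b-\sigma_i|}{|c-\sigma_i|}\,\frac{\|P_c\by_i\|}{\|P_b\by_i\|}.
\end{equation}
These quotients are bounded, and therefore
\begin{equation}\label{nearest}
P_c\bx\ne0\quad\Longrightarrow\quad|c-\sigma_*|\ge|b-\sigma_*| .
\end{equation}

(a) The map $\Phi$ induces a rational map $\phi$ of the simplex of weights. At the vertex of an error constant $b$ of largest modulus, its derivative is diagonal with the nonzero entries $(b-\kappa b)^2/(c-\kappa b)^2$. So its Jacobian vanishes only on a null set, and preimages of null sets under $\phi$ are null. Preimages of null sets under $W$ are null as well. Hence, for almost every $\bx$, the orbit is defined and all weights are positive. Consider such an orbit.

In case (i), (\ref{nearest}) shows that $b$ is attracting unless $b\ne0$ and $c=(2\kappa-1)b$ is an error constant. In that situation the weights other than $W_b,W_c$ decay geometrically by (\ref{ratio}). Thus $\sigma_i/b\ge\kappa-C\theta^i$ for some $\theta<1$, and the factor in (\ref{ratio}) is eventually at least $1-C\theta^i$. This contradicts $W_c(\by_i)\to0$.

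In case (ii), (\ref{nearest}) shows that no error constant lies between $b$ and $b'$. The limiting weight vector is then a fixed point near which $\phi$ is smooth. Transversally to the invariant edge $W_b+W_{b'}=1$, the derivative has the eigenvalues $(b-\sigma_*)^2/(c-\sigma_*)^2\in(0,1)$. On the edge, in the variable $t=W_{b'}/W_b$, the map is
$$t\mapsto t\Big(\frac{\sigma(t)-b}{b'-\sigma(t)}\Big)^2,\qquad \sigma(t)=\kappa\frac{b+b't}{1+t}.$$
Since $\sigma'>0$, its derivative at the fixed point exceeds $1$. By the stable manifold theorem, an orbit converging to this hyperbolic point eventually lies on a fixed submanifold of codimension one. Such orbits start in a null set.

(b) The hypothesis excludes case (ii). It also gives $|b_*-\kappa b|<|b-\kappa b|$ for $b\ne b_*$. So no such $b$ is attracting, and by (\ref{nearest}) it is not the limit if $P_{b_*}\bx\neq0$. Clearly $b_*$ is attracting. Under the stronger hypothesis, $|\kappa\rho(\bx)|>|b_*|$ for all unit $\bx$.

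(c) Put $d_i=\|\bx_i-P_b\bx_i\|$. By (\ref{rec}),
$$\tau_i\le\|(B-\sigma_i)\bx_i\|+C\gamma_i\le(\kappa-1)|b|+C(d_i+\gamma_i).$$
Applying $I-P_b$ to (\ref{rec}) gives
$$\big(\min_{c\ne b}|c-\kappa b|-Cd_i\big)d_{i+1}\le\tau_id_i+C\gamma_i .$$
Fix $m\in(m_b,1)$. There is $d_*>0$ such that $d_i\le d_*$ implies $d_{i+1}\le md_i+C\gamma_i$. Choose $n$ such that $\Phi^n(\bx)$ is within $d_*/2$ of $M_b$. If $\gamma_*$ is small, $n$ applications of Lemma \ref{orbit} show that the run reaches level $j+n$ with $d_{j+n}\le d_*$. From then on $d_i\le d_*$, and $d_i\to0$. If $b\ne0$, then $\kappa b\notin\spec B$, so Lemma \ref{orbit} excludes a breakdown for small $d_*$ and $\gamma_*$.

(d) By (\ref{rec}), $\tau_i\to|b-\kappa b|$ and $\tau_i\|P_c\bx_i\|\le|c-\sigma_i|\,\|P_c\bx_{i+1}\|+C\gamma_i$. Hence $\|P_c\bx_i\|\le\theta\|P_c\bx_{i+1}\|+C\gamma_i$ for large $i$, with $\theta<1$. Iterating this inequality gives the bound.
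\end{proof}

The fixed shift behaves differently, and its analysis does not need Condition 3.2. The idea of keeping the shift away from the discrete eigenvalues appears in \cite{chen}, where it serves to avoid nearly singular systems.

\begin{theorem}\label{fixed}
Let $s=\widehat\lambda-\lambda$ satisfy $0<|s|\le s_*$. If a run of Scheme 3.2 never breaks down, there is $\bu\in M$, independent of $i$, such that
$$\|(-\sgn s)^{i-i_0}\bu^{h_i}-\bu\|_A\lesssim\eta_i^{1/2}+\eta_i/|s|,\qquad i\ge i_0 .$$
For $i_0=0$ and $\widehat\lambda=\lambda^{h_0}-\eta_0^{1/2}$, no breakdown occurs and $\|\bu^{h_i}-\bu\|_A\lesssim\eta_i^{1/2}$. With this choice, the limits obtained from $q$ orthonormal coarse eigenfunctions form a basis of $M$.
\end{theorem}
\begin{proof}
By (\ref{reduced}), $\|s\bx_{i+1}+t_i\bx_i\|\lesssim\eta_i$ for $i\ge i_0$. Then (\ref{normal}) gives $\|(-\sgn s)\bx_{i+1}-\bx_i\|\lesssim\eta_i/|s|$. Sum the geometric series and use (\ref{apriori}). For the special shift, $-s\asymp\eta_0^{1/2}$ and $\|B_i\|\lesssim\eta_0$, so $s\notin\spec B_i$. The estimate for $i=0$ shows that the Gram matrix of the $q$ limits is $I+O(\eta_0^{1/2})$.
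\end{proof}

{\bf Remark 3.1.} Theorem \ref{select}(a) refers to almost every vector of $M$. We do not claim that the coarse eigenfunctions of almost every mesh avoid the exceptional set; for the meshes of the next section we follow them directly. Nor have we verified Condition 3.2 for higher order elements or for eigenfunctions that are not piecewise $H^1$.

\section{Examples}
In this section $\epsilon=\mu=I$, the elements are of lowest order, and all fields are real. We set $h_i=2^{-i}H$, $\eta_i=h_i^2$ and $\kappa=4$. Every run starts from an exact coarse eigenfunction, and all assertions are proved analytically.

Let first $\Omega=(0,\pi)^2$. An orthonormal basis of $M$ consists of the fields
$$\bu_{kl}=\lambda^{-1}(\partial_yp_{kl},-\partial_xp_{kl}),\qquad p_{kl}=\curl\bu_{kl}=c_{kl}\cos kx\cos ly,$$
where $k,l\ge0$ are integers, $k^2+l^2=\lambda$, and $c_{kl}>0$ is fixed by $\int_\Omega p_{kl}^2=\lambda$. Fix a rational $\alpha>0$. Divide $\Omega$ into equal rectangles with sides $h_x=\alpha h$ and $h_y=h$; we only consider values of $h$ for which this is possible. Cut each rectangle by one diagonal, and put $\varsigma=1$ where the diagonal rises and $\varsigma=-1$ where it falls.

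\begin{lemma}\label{square}
For a unit $\bu\in M$ let $p=\curl\bu$, $D=\partial_xu_1$ and $S=(\partial_xu_2+\partial_yu_1)/2$. Then, uniformly in the choice of diagonals,
$$h^{-2}\la B_h\bu,\bu\ra=\frac1{18}\int_\Omega(\alpha^2p_x^2+p_y^2+\varsigma\alpha p_xp_y)-\frac{\lambda(1+\alpha^2)}{12}\int_\Omega(D^2+2S^2)+O(h).$$
\end{lemma}
\begin{proof}
Put the origin at the center of a rectangle $Q$ with $\varsigma=1$, and evaluate $D,S$ there. The interpolation error $\be$ of the linear Taylor polynomial of $\bu$ is odd, and so is $\chi=I_h(y,x)$. On the lower triangle,
$$\be=D\,(x,-y)+S\,(y+h_y/2,\ x-h_x/2),\qquad \chi=(-h_y,h_x)/2 .$$
Integration gives
\begin{equation}\label{local}
\frac1{|Q|}\int_Q|\be|^2=\frac{h_x^2+h_y^2}{12}(D^2+2S^2),\qquad \frac1{|Q|}\int_Q\be\cdot\chi=-\frac{h_x^2+h_y^2}{6}S .
\end{equation}
By reflection, (\ref{local}) also holds for $\varsigma=-1$.

For $\bv\in\bV_h$ let $\Delta_xv_2$ and $\Delta_yv_1$ be the difference quotients of the tangential components on opposite sides of $Q$. Comparing degrees of freedom shows that the odd part of $\bv|_Q$ is
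$$\tfrac12(\Delta_xv_2-\Delta_yv_1)(-y,x)+\tfrac12(\Delta_xv_2+\Delta_yv_1)\chi .$$
Here $\Delta_xv_2-\Delta_yv_1$ is the mean of $\curl\bv$ on $Q$. Therefore
$$\la\bu-I_h\bu,\bv\ra=-\frac{h_x^2+h_y^2}{12}\sum_Q|Q|\,S\,(\Delta_xv_2+\Delta_yv_1)+O(h^2)\|\bv\|_A .$$
Since $\bv_t=0$ on $\partial\Omega$, summation by parts bounds the sum by $C\|\bv\|$. Also $a(\bu-I_h\bu,\bv)=0$. So Lemma \ref{quasi} applies to $\bw=I_h\bu$ with $r=O(h^2)$. Finally, the variance of a linear function $p$ on either triangle is $(h_x^2p_x^2+h_y^2p_y^2+\varsigma h_xh_yp_xp_y)/18$. Together with (\ref{local}) this gives the formula.
\end{proof}

Fix a square $\omega=(0,t)^2$ with $0<t\le\pi$. In the coarse mesh, let $\varsigma=1$ on the rectangles with center in $\omega$, and let $\varsigma$ alternate like a checkerboard elsewhere. We refine by \emph{uniform bisection}: each triangle is bisected twice by the newest vertex rule, starting with its hypotenuse. Each rectangle is thereby replaced by four, whose diagonals meet at its center. On the levels $i\ge1$, $\varsigma$ has mean zero on each such block. Lemma \ref{square} therefore yields Condition 3.2, with $\gamma_i\lesssim h_i$ for $i\ge1$ and
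\begin{equation}\label{bkl}
B\bu_{kl}=b_{kl}\bu_{kl},\qquad b_{kl}=\frac{\lambda(\alpha^2k^2+l^2)}{18}-\frac{(1+\alpha^2)(k^4+l^4)}{24}.
\end{equation}
On the coarse mesh it yields
\begin{equation}\label{coarse}
H^{-2}B_H=B+C_\omega+O(H),\qquad \la C_\omega\bu,\bu\ra=\frac\alpha{18}\int_\omega p_xp_y .
\end{equation}

\begin{lemma}\label{collapse}
Let $B$ in {\rm(\ref{bkl})} be definite, with $q\ge2$ simple eigenvalues and condition number below $4$. Let $\bu_*$ be a unit eigenvector for the error constant of largest modulus. Suppose that $B+C_\omega$ has simple eigenvalues, and that each of its eigenpairs $(\beta,\by)$ satisfies $4\beta\notin\spec B$ and $\la\by,\bu_*\ra\ne0$. Then, for small $H$, none of the $q$ runs of Scheme 3.1 breaks down, and each has $|\la\bx_i,\bu_*\ra|\to1$. If $B$ is negative definite, each run converges in $\|\cdot\|_A$ to $\bu_*$ or $-\bu_*$.
\end{lemma}
\begin{proof}
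By (\ref{coarse}), each run has $\bx_0=\by+O(H)$ and $H^{-2}s_0=\beta+O(H)$ for some normalized eigenpair. From (\ref{reduced}) and (\ref{normal}),
\begin{equation}\label{first}
\bx_1=\frac{(B-4\beta)^{-1}\by}{\|(B-4\beta)^{-1}\by\|}+O(H).
\end{equation}
The leading vector is independent of $H$ and is not orthogonal to $\bu_*$. Apply Theorem \ref{select}(b), then Theorem \ref{select}(c) with $j=1$, and finally Theorem \ref{limit}.
\end{proof}

{\em Example 4.1.} Take the lowest eigenvalue $\lambda=1$, which is double, and $\omega=\Omega$. The coarse mesh is then the usual one with parallel diagonals.

\begin{theorem}\label{double}
In Example 4.1 let $1<\alpha^2<13/7$ and let $H$ be small. Then both runs of Scheme 3.1 converge to $\pm\bu_{01}$, and with the appropriate sign
$$\|\bu^{h_i}\mp\bu_{01}\|_A\asymp m^i,\qquad m=\frac{9\alpha^2-3}{13\alpha^2-7}\in\Big(\frac34,1\Big),\qquad i\ge1.$$
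\end{theorem}
\begin{proof}
Put $r=\alpha^2$. In the basis $\bu_{01},\bu_{10}$,
$$-72B=\begin{pmatrix}3r-1&0\\0&3-r\end{pmatrix},\qquad N:=-72(B+C_\omega)=\begin{pmatrix}3r-1&-16\alpha/\pi^2\\-16\alpha/\pi^2&3-r\end{pmatrix}.$$
We have $1<(3r-1)/(3-r)<4$. The eigenvalues of $N$ are simple, and its eigenvectors have no zero entry. The larger eigenvalue exceeds $3r-1$. The smaller one is below $(3-r)/4$, because $(13r-7)(3-r)\le13r$ gives
$$\det\Big(N-\frac{3-r}4\Big)=\frac3{16}(13r-7)(3-r)-\frac{256r}{\pi^4}\le\Big(\frac{39}{16}-\frac{256}{\pi^4}\Big)r<0 .$$
Thus Lemma \ref{collapse} applies.

Let $\zeta_i=|\la\bx_i,\bu_{10}\ra/\la\bx_i,\bu_{01}\ra|$. The map $\Phi$ multiplies this quotient by $G(\zeta)=(4\rho-b_{01})/(4\rho-b_{10})$. Here $0<\inf G$, $G\le m$ and $G(\zeta)=m+O(\zeta^2)$. By (\ref{first}), $\zeta_1\asymp1$. As long as $\zeta_i$ is bounded, Lemma \ref{orbit} gives
$$\zeta_{i+1}=G(\zeta_i)\zeta_i+O(2^{-i}H).$$
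Since $m>1/2$, induction yields $\zeta_i\lesssim m^i$. Hence $\Gamma_i=\prod_{j=1}^{i-1}G(\zeta_j)\asymp m^i$, and
$$\zeta_i/\Gamma_i=\zeta_1+O\Big(H\sum_{j\ge1}(2m)^{-j}\Big)\asymp1$$
for small $H$. The upper bound for the error now follows from (\ref{apriori}). The lower bound follows by taking the inner product with $\bu_{10}$.
\end{proof}

For a grid of $3n\times4n$ rectangles, $\alpha=4/3$ and $m=117/145$. The iterates converge with order $\log_2(145/117)\approx0.31$ in $h_i$, although their distance to $M$ is $O(h_i)$. So the eigenfunction in the optimal estimate of \cite[Theorem 3.6]{han} cannot be chosen independently of the level. Table \ref{tab} shows the first levels.

\begin{table}[h]
\caption{Example 4.1 with $\alpha=4/3$: limits of $\zeta_i$ as $H\to0$, evaluated from {\rm(\ref{first})} and $\Phi$.}\label{tab}
\begin{center}\footnotesize
\begin{tabular}{lccccccc}\hline
$i$&0&1&2&3&4&5&6\\\hline
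first coarse eigenfunction&0.51&0.43&0.34&0.27&0.21&0.17&0.14\\
second coarse eigenfunction&1.95&9.91&1.78&0.95&0.66&0.49&0.38\\\hline
\end{tabular}
\end{center}
\end{table}

{\bf Remark 4.1.} For $\lambda=1$ and $\alpha>1$, the constant $b_{10}$ is attracting exactly when $\alpha^2>11/5$. At this value $b_{01}/b_{10}$ equals the threshold $7$. For $\alpha^2>11/5$ and small $t$ and $H$, (\ref{first}) and Theorem \ref{select}(c) show that the two runs recover both $\bu_{01}$ and $\bu_{10}$.

\medskip
{\em Example 4.2.} We now take a high eigenvalue, nearly square cells, and a small corner square $\omega$.

\begin{theorem}\label{total}
For every even $q\ge2$ there are an eigenvalue $\lambda$ of the square of multiplicity $q$, an eigenfunction $\bu_*$, a rational $\alpha$ and a number $t>0$ with the following property. For all sufficiently small admissible $H$, none of the $q$ runs of Scheme 3.1 started from orthonormal coarse eigenfunctions breaks down, and each converges in $\|\cdot\|_A$ to $\bu_*$ or $-\bu_*$. The ratio $\alpha$ can be taken arbitrarily close to $1$.
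\end{theorem}
\begin{proof}
By a theorem of Hecke \cite{hecke}, every open sector with vertex at the origin contains a Gaussian prime. Choose such a prime $\varpi$ with $0<\arg\varpi<\pi/(8q)$, and put $\lambda=|\varpi|^{2(q-1)}$. The Gaussian integers of norm $\lambda$ are the $4q$ unit multiples of $\varpi^j\overline\varpi^{\,q-1-j}$, $0\le j<q$. None lies on an axis, since $\lambda$ is an odd power of a prime. Hence $\lambda$ has multiplicity $q$, and all its index pairs have $k,l>0$. Moreover $\varphi=\arg(k+\mathrm il)$ satisfies $\cos4\varphi>0$.

For $\alpha=1$, (\ref{bkl}) becomes $b_{kl}=-\lambda^2(1+3\cos4\varphi)/144$. Thus $B$ is negative definite with condition number below $4$, and this persists for $\alpha$ near $1$. Each $b_{kl}$ is an affine function of $\alpha^2$ whose two coefficients differ by $\lambda(k^2-l^2)/18$. These functions are therefore pairwise distinct. Fix a rational $\alpha$ near $1$ at which their values are distinct.

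Expanding (\ref{coarse}) at the corner, we find $\|C_\omega\|=O(t^4)$ and
$$\lim_{t\to0}t^{-4}\la C_\omega\bu_{kl},\bu_{k'l'}\ra=\frac{\alpha}{144}c_{kl}c_{k'l'}(k^2l'^2+l^2k'^2)>0 .$$
For small $t$ the eigenvalues of $B+C_\omega$ are simple. Each eigenpair $(\beta,\by)$ is close to some $(b_{kl},\bu_{kl})$, so $|4\beta|>\|B\|$. Let $(b_*,\bu_*)$ be the eigenpair of $B$ of largest modulus. If $\bu_{kl}=\bu_*$, then $\la\by,\bu_*\ra\ne0$. Otherwise the same conclusion follows from
$$(\beta-b_*)\la\by,\bu_*\ra=\la C_\omega\by,\bu_*\ra>0 .$$
Fix such a $t$ and apply Lemma \ref{collapse}.
\end{proof}

{\em Example 4.3.} Let $\Omega=(0,\pi)^3$ and $\lambda=2$. The eigenspace is spanned by $\bu_1=(\sin x_2\sin x_3,0,0)$ and its cyclic permutations $\bu_2,\bu_3$. We use brick elements. The coarse mesh consists of cubes of side $H$, and level $i\ge1$ consists of bricks with sides $h_i,h_i/4,h_i/4$.

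\begin{theorem}\label{cycle}
In Example 4.3, for each small $H$, there is a coarse eigenfunction for which Scheme 3.1 never breaks down and
$$\|\bu^{h_i}-\by'-(-1)^i\by\|_A\to0,$$
where $\by,\by'\in M$ are orthogonal, $\|\by\|^2=39/40$ and $\|\by'\|^2=1/40$. In particular, the iterates do not converge, even up to sign.
\end{theorem}
\begin{proof}
On a grid with sides $\ell_1,\ell_2,\ell_3$, separation of variables shows that the interpolant of $\bu_j$ is a discrete eigenfunction with eigenvalue $\sum_{n\ne j}\Lambda(\ell_n)$, where
$$\Lambda(\ell)=\frac{6(1-\cos\ell)}{\ell^2(2+\cos\ell)}=1+\frac{\ell^2}{12}+O(\ell^4).$$
Hence $192B=\operatorname{diag}(2,17,17)$, and $\gamma_i\lesssim h_i^2$ for $i\ge1$. The coarse eigenvalue is exactly triple. So Step 1 may return the normalization of $\cos\theta\,I_H\bu_1+\sin\theta\,I_H\bu_2$ for any $\theta\in[0,\pi/2]$.

Put $R_i(\theta)=192\rho(\bx_i)$ and $Z=[9/4,3]$. As $s_0/\eta_1=2/3+O(H^2)$, the first step is nonsingular. The function $R_1$ is continuous, with $R_1(0)=2+O(H^2)$ and $R_1(\pi/2)=17+O(H^2)$. It therefore maps some closed interval $\Theta_1$ onto $Z$.

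Suppose that $R_i$ is continuous on a closed interval $\Theta_i$ and maps it onto $Z$. There $192\sigma_i\in[9,12]$. By Lemma \ref{orbit} the next step is nonsingular and $\bx_{i+1}=\Phi(\bx_i)+O(H^2)$. The map $\Phi$ multiplies the ratio $\|P_{17/192}\bx\|/\|P_{2/192}\bx\|$ by $(4R-2)/(17-4R)$, where $R=192\rho(\bx)$. This factor is $7/8$ at $R=9/4$ and $2$ at $R=3$. For small $H$, independently of $i$, the continuous function $R_{i+1}$ thus takes values on both sides of $Z$. So it maps a closed interval $\Theta_{i+1}\subset\Theta_i$ onto $Z$.

For $\theta\in\bigcap_i\Theta_i$ the run never breaks down and $R_i\in Z$ for all $i\ge1$. Case (i) of Theorem \ref{limit} is excluded. Hence case (ii) holds with $192\rho_*=19/8$, which gives the stated weights.
\end{proof}

In all three examples Theorem \ref{fixed} applies. With $i_0=0$ and the fixed shift $\lambda^{h_0}-H$, the $q$ runs converge with error $O(h_i)$ to a basis of the eigenspace, without any orthogonalization.

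\end{document}
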